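# Nonparametric Identification and Two-Step Sieve Estimation of the Olley–Pakes Model with Exit

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the production function model of Olley and Pakes (1996) with endogenous exit and deterministic capital accumulation. In this setting the usual second-step regression does not identify even a Cobb–Douglas capital coefficient. We assume one capital input, scalar Markov productivity, and smooth, monotone, time-invariant dynamics. Output may be any smooth function of capital and productivity. Two periods of data identify productivity up to its units if and only if the dynamics lie outside an explicit exceptional family, and the production function is then identified too. If some firms exactly replace depreciation, an exceptional model has exactly one observationally equivalent rival, which interchanges the persistence of capital and of productivity at those firms. Suppose that these two measures are separated, and that their order is known or is revealed by nonlinear productivity dynamics. For reduced forms of Hölder smoothness $s>2$, a two-step sieve estimator of the production function then attains, on compact interior regions, the minimax rate that applies when productivity is observed. For $s>4$ and under a similar ordering condition, certain weighted averages of the marginal product of capital have root-$n$ normal estimators with valid parametric standard errors.

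**JEL Classification:** C14, C23, D24

**Keywords:** Control Variables; Endogenous Exit; Nonseparable Production Function; Two-Step Sieve Estimation

## 1 Introduction

Control variable methods recover an unobserved confounder in a first step and hold it fixed in a second. Hahn, Liao and Ridder (2016) develop inference for such methods when both steps use sieves, and show that standard errors may be computed as if the model were parametric. One of their leading applications is the estimator of Olley and Pakes (1996); see their Example 2.3 and Remark 6.5.

That theory takes identification as given. In the Olley–Pakes model, capital is a function of last period's capital and productivity, so it has no variation once these are held fixed. Hahn, Liao and Ridder (2023) show that identification then rests on an index restriction, and that this restriction is insufficient when firms exit. Correcting for exit was one of the main purposes of the model.

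This paper determines what the model identifies. We replace the conditional mean of future output by the conditional distribution of future capital, with exiting firms ranked last. No instrument, first-order condition or Hicks neutrality is used. There are three results.

1. Under smoothness and monotonicity conditions, identification fails if and only if the law of motion and the decision rules jointly take a special form. If a steady state exists, the identified set has at most two points (Theorem 3.1).
2. Although the argument uses derivatives of a conditional distribution, the inverse problem is well posed when two persistence measures are separated and can be ordered. Not observing productivity then costs nothing in the rate for the production function (Theorems 4.1 and 4.2).
3. Under more smoothness and an ordering condition, an average marginal product of capital has an explicit root-$n$ estimator with valid parametric standard errors (Theorem 5.1). Under Cobb–Douglas technology this average is the capital coefficient.

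The closest work on nonseparable production functions is Ackerberg, Hahn and Pan (2022). Like the Hicks-neutral analysis of Gandhi, Navarro and Rivers (2020), it uses variation in current inputs given the past, which is absent here. Utamaru (2026) handles exit using several conditionally independent intermediate inputs. For general dynamic models with persistent unobservables, Hu and Shum (2012) use longer panels and injectivity conditions, and Berry and Compiani (2023) use instruments.

The interchange of two persistence parameters is known in linear models. See Blinder (1986) for partial adjustment, and Ackerberg, Frazer, Kim, Luo and Su (2023) for production functions with a flexible input. We find all the nonlinear models in our class that have such an ambiguity.

Several of our devices have precedents. Upper quantiles are unaffected by censoring, as in Powell (1986). Ratios of derivatives of a conditional distribution are used by Chiappori, Komunjer and Kristensen (2015). Identification is propagated from a fixed point by Torgovitsky (2015) and by D'Haultfœuille and Février (2015).

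Section 2 presents the model and two examples. Sections 3, 4 and 5 treat identification, estimation and inference, and Section 6 concludes. The proofs are in Appendices A, B and C.

## 2 The Model

An active firm with capital $k_t$ and productivity $\omega_t$ produces and invests according to

$$y_t=m(k_t,\omega_t)+\eta_t,\qquad k_{t+1}=\kappa(k_t,\omega_t),\tag{1}$$

where $m$ is continuously differentiable and $E[\eta_t\mid k_t,\omega_t]=0$. The policy $\kappa$ combines the investment rule and the accumulation equation. Labor is omitted.

Given the firm's information at $t$, $\omega_{t+1}$ has distribution function $F(\cdot\mid\omega_t)$ on $[-\infty,\infty)$. The firm sees $\omega_{t+1}$ and exits if $\omega_{t+1}\le\underline\omega(k_{t+1})$. For firms active in period 1, two periods of data on capital and investment give $(k_1,k_2,k_3)$. We set $k_3=-\infty$ after exit.

Capital lies in an open interval $\mathcal K$. The active region and the set of observable productivity transitions are

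$$\mathcal A=\{(k,w):k\in\mathcal K,\ w>\underline\omega(k)\},$$
$$\mathcal R=\{(w,w'):(k,w)\in\mathcal A\text{ and }(\kappa(k,w),w')\in\mathcal A\text{ for some }k\}.$$

**Assumption 2.1** *(i) $\underline\omega:\mathcal K\to[-\infty,\infty)$ is continuous and nonincreasing; (ii) $\kappa$ maps $\mathcal A$ onto $\mathcal K$ and is $C^1$, with $\kappa_k>0$ and $\kappa_w>0$; (iii) $F(w'\mid w)$ is $C^1$ on $\mathcal R$, with $F_{w'}>0>F_w$.*

Part (i) says that larger firms tolerate lower productivity, and it includes the case of no exit. Part (ii) contains the usual invertibility condition. Part (iii) says that higher productivity improves the firm's prospects. We do not require $\kappa$ to solve a particular optimization problem.

Call $z=(k,k')$ a *state*, and let $\mathcal S=\{(k,\kappa(k,w)):(k,w)\in\mathcal A\}$. The control variable $h(z)$ is the value of $w$ that solves $k'=\kappa(k,w)$. A state $z'=(k',k'')$ is a *successor* of $z$, and $\tau=(k,k',k'')$ is then a *transition*. For $z,z'\in\mathcal S$, monotonicity gives

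$$G(\tau)\equiv\Pr(k_3\le k''\mid k_1=k,\,k_2=k')=F\big(h(z')\mid h(z)\big).\tag{2}$$

The exit threshold does not appear in (2).

Numerical subscripts on $h$, $G$ and $\phi$ will denote partial derivatives, where $\phi(z)=E[y_1\mid(k_1,k_2)=z]$. Define

$$a(z)=-h_1(z)/h_2(z)=\kappa_k,\qquad \rho(w,w')=-F_w/F_{w'}.$$

Both are positive. The first is the structural persistence of capital, and it is the slope of the level curves of $h$. The second is the persistence of productivity in the sense of Arellano, Blundell and Bonhomme (2017). The production function and the marginal product of capital satisfy

$$m(k,w)=\phi(k,\kappa(k,w)),\qquad m_k(k,h(z))=\phi_1(z)+a(z)\phi_2(z).\tag{3}$$

A *structure* is a triple $(\underline\omega,\kappa,F)$ satisfying Assumption 2.1. Values of $F$ outside $\mathcal R$ are disregarded. By (3), a structure and the regression function $\phi$ determine $m$. For identification we suppose that first-period states fill out $\mathcal S$, so the data reveal $(\mathcal S,G,\phi)$. Two structures are *observationally equivalent* if they have the same $\mathcal S$ and $G$. Longer panels do not separate them, because $G$ is the transition law of the observed state.

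The units of productivity are arbitrary. A *rescaling* replaces $w$ by $A(w)$, where $A$ has a continuous positive derivative on $(\inf\underline\omega,\infty)$ and $A(\infty)=\infty$. It leaves $a$ and $m_k$ unchanged.

**Example 2.1 (Selection correction)** *Let $m(k,w)=\beta_kk+w$. The mean of $m(k_2,\omega_2)$ among survivors from state $z$ is*

$$\beta_kk'+E[\omega_2\mid\omega_1=h(z),\ \omega_2>\underline\omega(k')].$$

*If the last term is treated as an unrestricted function of $(h(z),k')$, it absorbs any value of $\beta_k$.*

**Example 2.2 (Linear dynamics)** *Let $\omega_{t+1}=\rho_0\omega_t+\xi_{t+1}$ with independent normal innovations, and let $\kappa(k,w)=a_0k+\gamma w$. Suppose that the coefficients are positive and there is no exit. Then*

$$\widetilde\omega_t=\omega_t-(\rho_0-a_0)k_t/\gamma$$

*is also an autoregression, with coefficient $a_0$. The capital coefficients $\beta_k$ and $\beta_k+(\rho_0-a_0)/\gamma$ cannot be distinguished.*

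## 3 Identification

Let $q_1=-G_1/G_3$ and $q_2=-G_2/G_3$. These are the effects of $k_1$ and $k_2$ on a conditional quantile of $k_3$. Differentiating (2) gives

$$q_1=-a(z)\,r,\qquad q_2=a(z')+r,\qquad\text{where } r=\rho\big(h(z),h(z')\big)\frac{h_2(z)}{h_2(z')}.\tag{4}$$

Eliminating $r$ leaves an equation whose only unknown is $a$:

$$a(z')=q_2(\tau)+q_1(\tau)/a(z).\tag{5}$$

A *steady state* is a point $z^*=(k^*,k^*)\in\mathcal S$, where investment exactly replaces depreciation. Write $a^*=a(z^*)$ and $\rho^*=\rho(h(z^*),h(z^*))$. By (4), $a^*$ and $\rho^*$ are the two roots of $x^2-q_2x-q_1=0$, with coefficients evaluated at $\tau^*=(k^*,k^*,k^*)$.

**Definition 3.1** *A structure is exceptional if, after a rescaling, there are $C^1$ functions $\Phi,\lambda,\mu,\Delta$, with $\mu'>0$ and $\Delta'$ nowhere zero, such that $\underline\omega-\Delta$ is nonincreasing and*

$$F(w'\mid w)=\Phi(w'-\lambda(w))\quad\text{on }\mathcal R,\tag{6}$$
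$$\Delta(\kappa(k,w))=\lambda(w)-\mu(w-\Delta(k))\quad\text{on }\mathcal A.\tag{7}$$

Condition (6) makes the productivity innovation additive and independent over the observed range. Condition (7) requires the bivariate policy to be built from univariate functions in one particular way. Example 2.2 is exceptional when $a_0\ne\rho_0$.

**Theorem 3.1** *Suppose that Assumption 2.1 holds.*

*(i) If the structure is not exceptional, every observationally equivalent structure is a rescaling of it. Hence $m$ and $\kappa$ on $\mathcal A$, $F$ on $\mathcal R$, and $\underline\omega$ are identified up to the units of productivity.*

*(ii) If it is exceptional, then $\widetilde\omega_t=\omega_t-\Delta(k_t)$, in the units of Definition 3.1, gives an observationally equivalent structure that is not a rescaling.*

*(iii) If a steady state exists, there are at most two observationally equivalent structures up to rescaling. When there are two, $a^*\ne\rho^*$ and the second has $(\widetilde a^*,\widetilde\rho^*)=(\rho^*,a^*)$. Knowledge of the sign of $\rho^*-a^*$ therefore gives point identification.*

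**Proof.** In Appendix A. ■

**Remark 3.1.** In an exceptional structure, $\rho$ is a function of $w$ times a function of $w'$. Any failure of this factorization gives identification, whatever the investment and exit rules. For example, let $\omega_{t+1}=B_{t+1}\omega_t+\xi_{t+1}$, with normal $\xi_{t+1}$ and an independent $B_{t+1}$ taking two positive values. Then $\rho(w,\cdot)$ is constant at $w=0$ and at no other $w$. The model is identified provided $0$ is an active productivity level.

**Remark 3.2.** Such a failure can be seen in the data. For four transitions through the same $k'$, let

$$\chi=\log\frac{q_1(k_a,k',k''_a)\,q_1(k_b,k',k''_b)}{q_1(k_a,k',k''_b)\,q_1(k_b,k',k''_a)}.\tag{8}$$

By (4), $\chi$ is also the log cross ratio of $\rho$. A single nonzero value implies identification on all of $\mathcal S$.

## 4 Two-step Sieve Estimation

The estimator uses a trimmed set of states, so the exit boundary need not be known. Fix a square grid with the same breakpoints on both axes. Let $\mathcal U$ be the interior of a finite union of closed grid squares. We require that $\mathcal U$ is connected, contains a point $z^*=(k^*,k^*)$, and contains a successor of each of its points. A staircase band along the diagonal is an example. Let $\mathcal V$ be the set of transitions with $z,z'\in\mathcal U$. Norms $\|\cdot\|_{\mathcal U}$, $\|\cdot\|_{\mathcal V}$ and so on are sup norms.

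To fix units, we index productivity by the capital $j$ that the firm would choose from a benchmark level $k_0$. The targets are

$$\kappa^\circ(k,j)=\kappa(k,h(k_0,j)),\qquad m^\circ(k,j)=m(k,h(k_0,j)),\tag{9}$$

on a nondegenerate rectangle $\mathcal D=[k_0,\bar k]\times[\underline j,\bar j]$. Fix $s>2$, $M\ge1$, a compact set $\mathcal C\subset\mathcal U$, and a class $\Theta$ of structures.

**Assumption 4.1** *Each structure in $\Theta$ satisfies the following: (i) $\overline{\mathcal U}\subset\mathcal S$, the $C^2$ norm of $h$ on $\mathcal U$ and the order-$s$ Hölder norm of $G$ on $\mathcal V$ are at most $M$, and $-h_1,h_2,G_1,G_3\ge1/M$ on these sets; (ii) $(k,\kappa^\circ(k,j))$ is defined and lies in $\mathcal C$ for all $(k,j)\in\mathcal D$.*

Part (i) is a smoother and uniform version of Assumption 2.1. Part (ii) keeps the target region inside the trimmed set.

Since (5) involves $\nabla G$, one might expect to lose a derivative in recovering $\kappa$. The next theorem shows that none is lost. Tildes refer to a second structure.

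**Theorem 4.1** *Under Assumption 4.1, for every $c>0$ there is $C<\infty$ such that any two structures in $\Theta$ with $|\widetilde\rho^*-a^*|\ge c$ satisfy*

$$\|\widetilde\kappa^\circ-\kappa^\circ\|_{\mathcal D}\le C\,\|\widetilde G-G\|_{\mathcal V}.$$

**Proof.** In Appendix B. ■

**Assumption 4.2** *Each structure in $\Theta$ has $|\rho^*-a^*|\ge1/M$. In addition, either (a) the sign of $\rho^*-a^*$ is the same throughout $\Theta$, or (b) each structure in $\Theta$ has $|\chi|\ge1/M$ for some four transitions in $\mathcal V$.*

Case (a) allows additive and linear productivity dynamics. Case (b) needs no prior knowledge of the sign.

**Assumption 4.3** *(i) The data $\{(y_i,z_i,k_{3,i})\}_{i=1}^n$ are i.i.d., where $y_i$ and $z_i$ are first-period output and state; (ii) the density $f$ of $z_i$ lies in $[1/M,M]$ on $\mathcal U$; (iii) the order-$s$ Hölder norm of $\phi$ on $\mathcal U$ is at most $M$; (iv) $E[e^{t\eta_i}\mid z_i]\le e^{Mt^2}$ for all $t$.*

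Divide the grid squares of $\mathcal U$ into cells of side $b$. Let $P(z)$ collect, for each cell, a Lebesgue-orthonormal basis of the polynomials of degree less than $s$, set to zero outside the cell. Write $P_i=P(z_i)$ and $\widehat Q=n^{-1}\sum_iP_iP_i'$. The first step is least squares:

$$\widehat\phi(z)=P(z)'\widehat Q^{-}\frac1n\sum_{i=1}^nP_iy_i,\qquad \widehat G(z,t)=P(z)'\widehat Q^{-}\frac1n\sum_{i=1}^nP_i1\{k_{3,i}\le t\}.\tag{10}$$

Let $r_n=(\log n/n)^{s/(2s+2)}$. Choose a finite sieve $\Theta_n\subset\Theta$ whose distribution functions approximate those of $\Theta$ within $r_n$ on $\mathcal V$. One exists by the Arzelà–Ascoli theorem. The second step selects a structure in $\Theta_n$ whose $G$ minimizes $\|G-\widehat G\|_{\mathcal V}$. With $\widehat\kappa^\circ$ denoting its policy, set

$$\widehat m^\circ(k,j)=\widehat\phi\big(k,\widehat\kappa^\circ(k,j)\big).\tag{11}$$

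**Theorem 4.2** *Suppose that Assumptions 4.1 and 4.2 hold. Let $\mathcal P$, assumed nonempty, consist of all models that have a structure in $\Theta$ and satisfy Assumption 4.3.*

*(i) If $b\asymp(\log n/n)^{1/(2s+2)}$, then uniformly over $\mathcal P$,*

$$\|\widehat m^\circ-m^\circ\|_{\mathcal D}+\|\widehat\kappa^\circ-\kappa^\circ\|_{\mathcal D}=O_p(r_n).$$

*(ii) For some $c>0$,*

$$\liminf_n\ \inf_{\check m}\ \sup_{\mathcal P}\ \Pr\big(\|\check m-m^\circ\|_{\mathcal D}\ge c\,r_n\big)>0,$$

*even if the estimators $\check m$ may use the true structure and the true productivities.*

**Proof.** In Appendix B. ■

**Remark 4.1.** The second step is a global search, and we make no claim about its computational cost. The estimator in the next section requires no search.

## 5 Asymptotic Normality and Variance Estimation

Fix $p\ge3$. A *cycle* is a vector $x=(x_1,\dots,x_p)$ such that every $z^j=(x_j,x_{j+1})$ lies in $\mathcal U$, with indices taken modulo $p$. No firm needs to be observed traversing it. Let $\tau^j=(x_j,x_{j+1},x_{j+2})$ and

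$$T(\tau)=\begin{pmatrix}q_2(\tau)&q_1(\tau)\\1&0\end{pmatrix},\qquad \Pi(x)=T(\tau^p)\cdots T(\tau^1).$$

Equation (5) says that $T(\tau^j)(a(z^j),1)'=a(z^j)(a(z^{j+1}),1)'$. Thus $(a(z^1),1)'$ is an eigenvector of $\Pi(x)$, with eigenvalue $\prod_ja(z^j)$. Since $\det T=ar$ by (4), the other eigenvalue is $\prod_j\rho(h(z^j),h(z^{j+1}))$.

Let $\pi$ be a known $C^1$ density with compact support in the open set of cycles. The parameter of interest is the average marginal product

$$\theta=\int m_k\big(x_1,h(z^1)\big)\,\pi(x)\,dx.\tag{12}$$

In Example 2.1, $\theta=\beta_k$ for every $\pi$.

**Assumption 5.1** *(i) On the support of $\pi$, the two eigenvalues of $\Pi$ differ and it is known which is $\prod_ja(z^j)$; (ii) $f$ is continuous on $\overline{\mathcal U}$; (iii) $s>4$, $nb^{2s}\to0$ and $nb^8/(\log n)^2\to\infty$.*

Part (i) holds if capital is known to be more persistent than productivity along these cycles, or less persistent. By continuity, it holds for $\pi$ concentrated near a steady state at which $\rho^*-a^*$ is nonzero with known sign.

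By (3), $\theta=\int\Psi\big(\nabla\phi(z^1),\nabla G(\tau^1),\dots,\nabla G(\tau^p)\big)\pi(x)dx$. Here $\Psi$ computes $a(z^1)$ from the designated eigenvector and returns $\phi_1+a\phi_2$.

Let $W_b$ be a smooth, even, compactly supported product kernel of order at least $s$ and bandwidth $b$. Define $\widehat\theta$ by substituting $W_b*\widehat\phi$ and $W_b*\widehat G$ in this formula. Its derivative with respect to the fits $(\widehat\phi,\widehat G)$ has the form $\int\widehat u\,\delta\phi+\int\widehat v\,\delta G$. Treating the regressions (10) as parametric, the delta method and the sandwich formula give $\widehat\sigma^2=n^{-1}\sum_i\widehat\psi_i^2$, where

$$\widehat\psi_i=P_i'\widehat Q^{-}\Big[(y_i-\widehat\phi(z_i))\!\int\!\widehat uP\,dz+\iint\widehat v(z,t)P(z)\big(1\{k_{3,i}\le t\}-\widehat G(z_i,t)\big)dz\,dt\Big].\tag{13}$$

**Theorem 5.1** *Suppose that a fixed model satisfies Assumptions 2.1, 4.1(i), 4.3 and 5.1. Then $\widehat\theta$ is well defined with probability approaching one, $\sqrt n(\widehat\theta-\theta)\to_dN(0,\sigma^2)$ for some $\sigma^2<\infty$, and $\widehat\sigma^2\to_p\sigma^2$. If $\sigma^2>0$, then*

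$$\sqrt n(\widehat\theta-\theta)/\widehat\sigma\to_dN(0,1).$$

**Proof.** In Appendix C. ■

**Remark 5.1.** Ackerberg, Chen and Hahn (2012) and Hahn, Liao and Ridder (2016) recommend parametric variance formulas for sieve estimators. Theorem 5.1 supplies an estimator for which that recommendation is valid in the Olley–Pakes model with exit.

## 6 Conclusion

Under Assumption 2.1, the dynamics of investment identify productivity and a nonseparable production function despite exit, except in the family of Definition 3.1. With a steady state, that family leaves only a choice between two structures. Under the additional conditions of Sections 4 and 5, the production function is estimable at the rate available when productivity is observed, and average marginal products admit conventional inference. We have relied on a single capital input, a scalar unobservable and an invertible, time-invariant policy. Doraszelski and Li (2025) study failures of invertibility, which our results do not cover.

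# Appendix

## A Proof of Results in Section 3

In the two lemmas, $\mathcal O\subset\mathbb R^2$ is open and connected, and it contains a successor of each of its points.

**Lemma A.1** *Let $\mathcal N\subset\mathcal O$ satisfy $z\in\mathcal N\Leftrightarrow z'\in\mathcal N$ for every transition within $\mathcal O$. Then $\mathcal N$ is empty or equals $\mathcal O$.*

**Proof.** Given $(k,k')\in\mathcal O$, choose $(k',k'')$ and $(k'',k''')$ in $\mathcal O$. For $(l,l')$ close to $(k,k')$, the sequence $(l,l'),(l',k''),(k'',k''')$ stays in $\mathcal O$. So each of $(k,k')$ and $(l,l')$ belongs to $\mathcal N$ exactly when $(k'',k''')$ does. Membership is locally constant, and hence constant. ■

**Lemma A.2** *Let $a$ and $\widetilde a$ be positive solutions of (5) on $\mathcal O$, with $q_1$ nowhere zero. Then they agree everywhere or nowhere. In the latter case, $q_1$ is a function of $z$ times a function of $z'$.*

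**Proof.** Subtracting the two equations gives

$$\widetilde a(z')-a(z')=-q_1(\tau)\,\frac{\widetilde a(z)-a(z)}{a(z)\widetilde a(z)}.\tag{14}$$

Apply Lemma A.1 to $\{a=\widetilde a\}$. If this set is empty, solve (14) for $q_1$. ■

**Proof of Theorem 3.1.** By Assumption 2.1, $\mathcal A$ and $\mathcal R$ are open and are closed under increases of either coordinate (within $\mathcal K$ for capital). Hence $\mathcal S$ has the properties required of $\mathcal O$. Also, each level set of $h$ is a connected curve with slope $a$. A $C^1$ function with zero derivative along these curves is therefore a $C^1$ function of $h$.

Consider an observationally equivalent structure. If $\widetilde a=a$, then $\widetilde h=A(h)$ with $A'=\widetilde h_2/h_2>0$. Both $h$ and $\widetilde h$ tend to infinity at the top of a vertical section of $\mathcal S$, so $A$ is a rescaling. Otherwise, by Lemma A.2, $\widetilde a\ne a$ everywhere.

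(i) We show that in the latter case the structure is exceptional. Let

$$e=h_1+\widetilde ah_2=h_2(\widetilde a-a).$$

This is the derivative of $h$ along the level curves of $\widetilde h$. It is continuous and has a constant, nonzero sign. Regard $e$ and $\widetilde a$ as functions of $(k,w)\in\mathcal A$. By (4) and (14),

$$e(k',w')=\rho(w,w')\,\frac{e(k,w)}{\widetilde a(k,w)},\qquad k'=\kappa(k,w).\tag{15}$$

*Step 1: $e$ factors.* Suppose that $(k',w_a')$ and $(k',w_b')$ lie in $\mathcal A$. Since $\kappa$ is onto, $k'=\kappa(k,w)$ for some $(k,w)$. Then (15) gives

$$\frac{e(k',w_a')}{e(k',w_b')}=\frac{\rho(w,w_a')}{\rho(w,w_b')}.$$

Varying $k$ with $w$ fixed moves $k'$ over a neighborhood and leaves the right side unchanged. The left side is thus constant on the interval of $k'$ where it is defined.

Fix an active level $w_0$. Define $A$, up to a constant, by $A'(w)=e(k,w_0)/e(k,w)>0$ for any sufficiently large $k\in\mathcal K$. Then $e(k,w)A'(w)$ does not depend on $w$. Hence

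$$e(k,w)=\Delta'(k)/A'(w)\tag{16}$$

for a $C^1$ function $\Delta$ with $\Delta'$ nowhere zero.

*Step 2: the law of motion.* By (15) and (16),

$$\rho(w,w')A'(w')=\Delta'(k')\,\widetilde a(k,w)/e(k,w).\tag{17}$$

The right side is free of $w'$. The section of $\mathcal R$ at $w$ is a nested union of the half-lines on which (17) holds. So the left side is a continuous positive function of $w$ alone, which we call $\lambda'(w)$.

It follows that $F$ has zero derivative along the increasing curves on which $A(w')-\lambda(w)$ is constant. These curves meet $\mathcal R$ in connected sets. Therefore $F(w'\mid w)=\Phi(A(w')-\lambda(w))$ on $\mathcal R$, with $\Phi$ of class $C^1$ and $\Phi'>0$.

*Step 3: the policy.* Let $\zeta(z)=A(h(z))-\Delta(k)$ and $\zeta^+(z)=\lambda(h(z))-\Delta(k')$. Along a level curve of $\widetilde h$, their derivatives with respect to $k$ are $A'e-\Delta'(k)$ and $\lambda'e-\Delta'(k')\widetilde a$. These vanish by (16) and (17).

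Thus $\zeta=B(\widetilde h)$ with $B'=A'h_2/\widetilde h_2>0$, and $\zeta^+=\mu(\zeta)$ for a $C^1$ function $\mu$. Now $G=\Phi(\zeta(z')-\mu(\zeta(z)))$, so $G_1=-\Phi'\mu'B'\widetilde h_1$. Since $G_1>0>\widetilde h_1$, we obtain $\mu'>0$.

*Step 4: the endpoints.* Taking limits in $\zeta=B(\widetilde h)$ at the top of a vertical section gives $A(\infty)-\Delta(k)=B(\infty)$ for all $k$. As $\Delta$ is not constant, $A(\infty)=\infty$, so $A$ is a rescaling. Limits at the bottom give $A(\underline\omega(k))-\Delta(k)=B(\widetilde{\underline\omega}(k))$, which is nonincreasing. In the units $A(w)$, all the requirements of Definition 3.1 hold.

(ii) Assumption 2.1(iii) and (6) imply $\Phi'>0$ and $\lambda'>0$ on the relevant ranges. Put $\widetilde\kappa(k,w)=\kappa(k,w+\Delta(k))$ and $\widetilde{\underline\omega}=\underline\omega-\Delta$. Then $\mathcal S$ is unchanged, $\widetilde h=h-\Delta(k)$, and $\widetilde h_2>0$. Equation (7) reads

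$$\mu(\widetilde h(z))=\lambda(h(z))-\Delta(k').$$

Differentiating in $k$ gives $\mu'\widetilde h_1=\lambda'h_1<0$. So both partial derivatives of $\widetilde\kappa$ are positive.

The same equation gives $\widetilde h(z')-\mu(\widetilde h(z))=h(z')-\lambda(h(z))$. Hence $\widetilde F(w'\mid w)=\Phi(w'-\mu(w))$ is well defined on $\widetilde{\mathcal R}$, satisfies Assumption 2.1(iii), and reproduces $G$. Each section of $\widetilde{\mathcal R}$ is an interval unbounded above, on which $\widetilde F$ increases to one. Placing any remaining mass at its lower end completes the distribution. Finally, $\widetilde a-a=\Delta'/h_2\ne0$, so this structure is not a rescaling.

(iii) If $\widetilde a\ne a$, then (15) at $\tau^*$ gives $\widetilde a^*=\rho^*$, and so $\rho^*\neq a^*$. Any two such alternatives agree at $z^*$, and hence everywhere by Lemma A.2. Since $\widetilde a^*+\widetilde\rho^*=q_2(\tau^*)=a^*+\rho^*$, we also have $\widetilde\rho^*=a^*$. ■

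## B Proof of Results in Section 4

Take two structures as in Theorem 4.1, and let $\varepsilon=\|\widetilde G-G\|_{\mathcal V}$. Constants, including those in $O(\cdot)$, do not depend on the pair. Note that $M^{-2}\le a\le M^2$ and that $a$ has a bounded gradient on $\mathcal U$.

A *level arc* is an arc of a level curve of $h$. Two level arcs $\gamma,\gamma'$ are *matched* if they are traced by $z$ and $z'$ along one curve of transitions in $\mathcal V$. Write $[\widetilde h]_\gamma$ and $\operatorname{osc}_\gamma\widetilde h$ for the increment and the oscillation of $\widetilde h$ along $\gamma$.

**Lemma B.1** *For matched arcs, $\operatorname{osc}_{\gamma'}\widetilde h\le C(\operatorname{osc}_\gamma\widetilde h+\varepsilon)$, and the same holds with $\gamma$ and $\gamma'$ interchanged. If the curve of transitions lies within a sufficiently small distance $\delta$ of $\tau^*$, then*

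$$[\widetilde h]_{\gamma'}=\widetilde\rho^*[\widetilde h]_\gamma+O(\delta\operatorname{osc}_\gamma\widetilde h+\varepsilon).\tag{18}$$

**Proof.** By (2), $G$ is constant along the curve. Differentiating (2) for the second structure along the curve therefore gives

$$d\widetilde h(z')=\widetilde\rho\,d\widetilde h(z)+\nu\,d(\widetilde G-G),$$

where $\nu=\widetilde h_2(z')/\widetilde G_3$ and $\widetilde\rho=-\nu\widetilde G_1/\widetilde h_1(z)$. On $\mathcal V$, these two functions are bounded above and away from zero, and their gradients are bounded. The curve is monotone in each coordinate, so its length is bounded.

Integration by parts over any subarc gives the first claim. Dividing by $\widetilde\rho$ first gives the reverse claim. Near $\tau^*$, both the supremum and the total variation of $\widetilde\rho-\widetilde\rho^*$ along the curve are $O(\delta)$, which gives (18). ■

The next lemma reduces the problem near the steady state to an approximate Cauchy equation, of the kind studied by Hyers (1941). The integral identity in Step 3 is the device of Shapiro (1973).

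**Lemma B.2** *There is a fixed ball around $z^*$ such that $\operatorname{osc}_\gamma\widetilde h\le C\varepsilon$ for every level arc $\gamma$ in it.*

**Proof.** Shift coordinates so that $k^*=0$. Let $x\mapsto K(x,t)$ be the level curve of $h$ through $(0,t)$. Define

$$H(x,t)=\widetilde h(x,K(x,t)),\qquad g(x)=H(x,0)-H(0,0).$$

For a small $\delta>0$, put

$$N=\sup_{|x|,|t|\le\delta}|H(x,t)-H(0,t)|,\qquad E=\delta N+\varepsilon,\qquad d=\delta/M^2.$$

All points used below are within $O(\delta)$ of the steady state, and all constants are independent of $\delta$. The slope of $K(\cdot,t)$ lies in $[M^{-2},M^2]$. Also, $K(x,t)=t+a^*x+O(\delta^2)$ for $|x|,|t|\le\delta$.

*Step 1: reduction to one variable.* For $|x|,|t|,|t'|\le\delta$, (18) gives

$$H(K(x,t),t')-H(t,t')=\widetilde\rho^*\{H(x,t)-H(0,t)\}+O(E).\tag{19}$$

Set $t=0$ and compare a general $t'$ with $t'=0$. Since $K([-\delta,\delta],0)\supset[-d,d]$, we find that $H(y,t')-H(0,t')=g(y)+O(E)$ for $|y|\le d$. Substituting this in the right side of (19) yields

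$$H(K(x,t),t')-H(t,t')=\widetilde\rho^*g(x)+O(E),\qquad|x|\le d,\ \ |t|,|t'|\le\delta.\tag{20}$$

*Step 2: $g$ is nearly Lipschitz.* For $0<|x|\le d$, let $J=\lfloor d/|x|\rfloor$, $t_0=0$ and $t_{i+1}=K(x,t_i)$. Then $|t_i|\le\delta$ for $i\le J$. Summing (20) with $t'=0$ gives $g(t_J)=J\widetilde\rho^*g(x)+O(JE)$. As $|g(t_J)|\le N$, it follows that $|g(x)|\le C(N|x|/\delta+E)$.

If $|t|\le\delta$ and $|y-t|\le d/M^2$, then $y=K(x,t)$ for some $|x|\le M^2|y-t|$. So (20) gives

$$|g(y)-g(t)|\le C\big(N|y-t|/\delta+E\big).\tag{21}$$

*Step 3: $g$ is nearly zero.* By (21), replacing $K(x,t)$ by $t+a^*x$ inside $g$ costs $O(E)$. Thus

$$g(t+a^*x)=g(t)+\widetilde\rho^*g(x)+O(E),\qquad|x|\le d/2,\ \ |t|\le\delta/2.$$

Taking $t=0$ gives

$$g(a^*x)=\widetilde\rho^*g(x)+O(E).\tag{22}$$

Hence $g(t+y)=g(t)+g(y)+O(E)$ for $|t|,|y|\le\ell\equiv d/(2M^2)$. The identity

$$\int_0^\ell\{g(t+y)-g(t)\}\,dt=\int_0^y\{g(t+\ell)-g(t)\}\,dt$$

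now gives $g(y)=(y/\ell)g(\ell)+O(E)$ for $|y|\le\ell$. Inserting this in (22) with $x=\ell/M^2$ gives $(a^*-\widetilde\rho^*)g(\ell)=O(E)$. Since $|a^*-\widetilde\rho^*|\ge c$, we conclude that $g=O(E)$ on $[-\ell,\ell]$.

*Step 4: absorption.* By (20), $|H(y,t')-H(t,t')|=O(E)$ whenever $|t|,|t'|\le\delta$ and $|y-t|\le\ell/M^2$. Any point of $[-\delta,\delta]$ is reached from zero in at most $\lceil2M^6\rceil$ such moves. So $N\le C(\delta N+\varepsilon)$.

Fix $\delta$ small enough that $C\delta\le1/2$. Then $N\le2C\varepsilon$. The states $(x,K(x,t))$ with $|x|,|t|\le\delta$ cover the ball of radius $\delta/(1+M^2)$ around $z^*$. ■

**Proof of Theorem 4.1.** Let $\mathcal N$ be the set of $z\in\mathcal U$ for which the conclusion of Lemma B.2 holds around $z$, with a radius and a constant that may depend on $z$ but not on the pair. Then $z^*\in\mathcal N$.

Consider a transition in $\mathcal V$ with $z\in\mathcal N$. By the bounds on $a$, every level arc in a sufficiently small fixed ball around $z'$ is matched with an arc of the level curve through $z$ that lies in the ball around $z$. Lemma B.1 gives $z'\in\mathcal N$. The reverse implication follows in the same way, using the level curve through $z'$. By Lemma A.1, $\mathcal N=\mathcal U$.

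Cover $\mathcal C$ by finitely many of these balls. The level arc from $(k_0,j)$ to $(k,\kappa^\circ(k,j))$ lies in $\mathcal C$ and has bounded length. It therefore splits into a bounded number of pieces, each inside one ball. Since $\widetilde h(k_0,j)=\widetilde h(k,\widetilde\kappa^\circ(k,j))$,

$$|\widetilde h(k,\kappa^\circ(k,j))-\widetilde h(k,\widetilde\kappa^\circ(k,j))|\le C\varepsilon.$$

The function $\widetilde h(k,\cdot)$ is increasing, with derivative at least $1/M$ on a fixed neighborhood of $\mathcal C$. This proves the claim for $\varepsilon$ below a fixed constant. For larger $\varepsilon$ it holds because $\mathcal C$ is bounded. ■

**Lemma B.3** *Under Assumptions 4.1(i) and 4.3, let $b\to0$ and $nb^2/\log n\to\infty$. Put $Q=E[P_iP_i']$ and $\delta_n=b^s+\{\log n/(nb^2)\}^{1/2}$. Then, uniformly over these models, $\|\widehat Q-Q\|=o_p(1)$ and*

$$\|\widehat\phi-\phi\|_{\mathcal U}+\|\widehat G-G\|_{\mathcal V}=O_p(\delta_n).$$

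*With probability approaching one, the biases conditional on $z_1,\dots,z_n$ are uniformly $O(b^s)$.*

**Proof.** The matrix $Q$ is block diagonal, with blocks of fixed size and eigenvalues in $[1/M,M]$. The entries of $P_iP_i'$ and their variances are $O(b^{-2})$. Bernstein's inequality and a union bound give the first claim.

On the event $\|\widehat Q-Q\|\le1/(2M)$, each cell contains $O(nb^2)$ observations. The fits are weighted sums over one cell, with weights $O(1/(nb^2))$, and they reproduce polynomials of degree less than $s$. If $(z,t)\in\mathcal V$, the common grid ensures that the cell of $z$ times $\{t\}$ lies in $\overline{\mathcal V}$. Taylor's theorem then bounds the biases by $Cb^s$.

The stochastic parts are at most $C/(nb^2)$ times the largest absolute value of

$$\sum_ibP_l(z_i)\eta_i\quad\text{and}\quad\sum_ibP_l(z_i)\big(1\{k_{3,i}\le t\}-G(z_i,t)\big),$$

over basis functions $P_l$ and admissible $t$. Split $P_l$ into its positive and negative parts. Monotonicity in $t$ and $G_3\le M$ reduce the supremum to $O(n)$ values of $t$, at a cost of $O(1)$. Each resulting sum is conditionally sub-Gaussian with variance factor $O(nb^2)$. A union bound gives the order $(nb^2\log n)^{1/2}$. ■

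**Proof of Theorem 4.2.** (i) We first show that two structures in $\Theta$ with sufficiently small $\varepsilon$ have the same sign of $\rho^*-a^*$. This is immediate in case (a).

In case (b), suppose that there are pairs with opposite signs and $\varepsilon\to0$. Along a subsequence, $h,\widetilde h,G,\widetilde G$ and their gradients converge uniformly. The limits give two positive solutions of the same equation (5) on $\mathcal U$. They differ at $z^*$, because $\rho^*-a^*=q_2(\tau^*)-2a^*$ is bounded away from zero with opposite signs. By Lemma A.2 the limit of $q_1$ factors, so all its log cross ratios vanish. Since $\log|q_1|$ converges uniformly, this contradicts (b).

Next, finite differences with step of order $\sqrt\varepsilon$ and the $C^2$ bounds give $|\widetilde q_2(\tau^*)-q_2(\tau^*)|\le C\sqrt\varepsilon$ for small $\varepsilon$. The identity

$$2(\widetilde\rho^*-a^*)=(\widetilde\rho^*-\widetilde a^*)+(\rho^*-a^*)+\widetilde q_2(\tau^*)-q_2(\tau^*)$$

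then shows that $|\widetilde\rho^*-a^*|\ge1/(2M)$ when $\varepsilon$ is below a fixed constant.

Let the second structure be the one selected in the second step. Then $\varepsilon\le2\|\widehat G-G\|_{\mathcal V}+r_n=O_p(r_n)$ by Lemma B.3. Theorem 4.1 gives the rate for $\widehat\kappa^\circ$. Since $\phi$ is Lipschitz on $\mathcal C$ with a uniform constant,

$$\|\widehat m^\circ-m^\circ\|_{\mathcal D}\le\|\widehat\phi-\phi\|_{\mathcal U}+C\|\widehat\kappa^\circ-\kappa^\circ\|_{\mathcal D}=O_p(r_n).$$

(ii) This is the lower bound of Stone (1982). Fix a structure and an admissible density, and let $\eta_i$ be standard normal and independent of everything else. The image of $\mathcal D$ under $(k,j)\mapsto(k,\kappa^\circ(k,j))$ contains a square.

With $b$ as in (i), place $J\asymp b^{-2}$ disjoint smooth bumps of width $b$ and height $c_0b^s$ in this square. For small $c_0$, each bump is an admissible $\phi$. The corresponding functions $m^\circ$ are $c_0b^s$ apart. The Kullback–Leibler divergences between the samples are $O(c_0^2nb^{2s+2})=O(c_0^2\log J)$. For small $c_0$, Fano's inequality gives the claim. ■

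## C Proof of Results in Section 5

**Proof of Theorem 5.1.** We linearize as in Newey (1994). Write $\bar\phi=W_b*\widehat\phi$ and $\bar G=W_b*\widehat G$. By Lemma B.3, their gradients are within $O_p(\delta_n/b)$ of $\nabla\phi$ and $\nabla G$ on compact subsets of $\mathcal U$ and $\mathcal V$. Assumption 5.1(iii) gives

$$\delta_n^2/b^2=o(n^{-1/2}),\qquad\delta_n/b^2=o(1),\qquad b^s=o(n^{-1/2}).\tag{23}$$

The designated eigenvalue is simple, and its eigenvector has a nonzero second entry. So $\Psi$ is smooth near the compact set of its true arguments, and $\widehat\theta$ is well defined with probability approaching one.

Expand $\Psi$ and, in each linear term, integrate out the other coordinates of $x$. Because $p\ge3$, each $\tau^j$ consists of three distinct coordinates. We obtain

$$\widehat\theta-\theta=\int U\cdot\nabla(\bar\phi-\phi)\,dz+\int V\cdot\nabla(\bar G-G)\,d\tau+O_p(\delta_n^2/b^2),$$

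where $U$ and $V$ are $C^1$ vector fields with compact support in $\mathcal U$ and $\mathcal V$. Let $u=-\operatorname{div}U$ and $v=-\operatorname{div}V$. Integration by parts, the $O(b^s)$ bias of the kernel, and (23) give

$$\widehat\theta-\theta=\int(W_b*u)(\widehat\phi-\phi)\,dz+\int(W_b*v)(\widehat G-G)\,d\tau+o_p(n^{-1/2}).\tag{24}$$

We claim that, for any functions $u_n$ converging uniformly in probability to $u$,

$$\sup_{z\in\mathcal U}\Big|P(z)'\widehat Q^-\!\int u_nP-\frac{u(z)}{f(z)}\Big|=o_p(1).\tag{25}$$

To see this, consider the block for the cell of $z$. The block of $\widehat Q$ is $f(z)I+o_p(1)$, by Lemma B.3 and the continuity of $f$. The block of $\int u_nP$ is $u(z)\int P+o_p(b)$. Within the block, $|P(z)|=O(1/b)$, $|\int P|=b$ and $P(z)'\int P=1$. These statements are uniform over cells, which proves (25). The same argument applies to $v(\cdot,t)$, uniformly in $t$.

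Substitute (10) in (24). The conditional biases contribute $O_p(b^s)$. What remains is an average of conditionally centered, independent errors, with weights that depend only on $z_1,\dots,z_n$. By (25) and Chebyshev's inequality conditional on these variables,

$$\sqrt n(\widehat\theta-\theta)=n^{-1/2}\sum_{i=1}^n\psi_i+o_p(1),$$

where $\psi_i=0$ for $z_i\notin\mathcal U$ and otherwise

$$\psi_i=\frac1{f(z_i)}\Big[u(z_i)\eta_i+\int v(z_i,t)\big(1\{k_{3,i}\le t\}-G(z_i,t)\big)dt\Big].$$

The central limit theorem gives asymptotic normality with $\sigma^2=E[\psi_i^2]$.

For the variance estimator, let $\widehat U$ and $\widehat V$ be the fields $U$ and $V$ evaluated at the estimated gradients. They are uniformly within $O_p(\delta_n/b)$ of $U$ and $V$. The derivatives in (13) are

$$\widehat u=-\operatorname{div}(W_b*\widehat U),\qquad\widehat v=-\operatorname{div}(W_b*\widehat V).$$

These are within $O_p(\delta_n/b^2)$ of $W_b*u$ and $W_b*v$. By (23), they converge uniformly in probability to $u$ and $v$.

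Equation (25) and Lemma B.3 now give $|\widehat\psi_i-\psi_i|\le o_p(1)(1+|\eta_i|)$, uniformly in $i$. Hence $n^{-1}\sum_i(\widehat\psi_i-\psi_i)^2=o_p(1)$, and $\widehat\sigma^2\to_p\sigma^2$ by the law of large numbers. Slutsky's theorem completes the proof. ■
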